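\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Proving diffeomorphism invariance by composing polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful dissimilarity between signals should be small when one signal is a
deformation of the other. The main theorem of Cantelobre, Ciliberto, Guedj and
Rudi (2022) gives such a guarantee for their dissimilarity DID, with an explicit
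dependence on the deformation. We give a short proof, valid for every real
smoothness $m>d/2$. It rests on one observation: a composition of polynomials is
a polynomial, so a finite difference of high order cancels it. No composition
theorem, higher-order chain rule or cutoff function is needed. The resulting bound
is also sharper, since it does not involve the distance from the mask to the
boundary.
\end{abstract}

\section{Introduction}

Images and time series often keep their meaning when their domain is deformed, and
learning methods benefit from respecting this. Stability to deformations has been
studied for scattering networks \citep{bruna} and for convolutional kernels
\citep{bietti}. \citet{did} built it into a pairwise dissimilarity $D_\lambda$,
called DID. Their main result (Theorem~3.2, with a general version in Theorem~B.3)
bounds $D_\lambda(f,f\circ Q)$ by an explicit multiple of the regularization
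parameter $\lambda$, for any signal $f$ and any sufficiently smooth diffeomorphism
$Q$.

The work lies in bounding the Sobolev norm of $(u\circ Q)\det\nabla Q$. The
original argument treats the two factors separately. For the first, it constructs
a cutoff function, restricts and extends several auxiliary functions, and invokes
a composition theorem from \citet{bs}. For the second, it expands the determinant
in a Sobolev algebra.

Composition with a diffeomorphism has a large literature. The usual tools are the
chain rule and, for fractional smoothness, interpolation or differences of the
highest derivative; see \citet{ikt}, \citet{prats} and, for a recent use with
scattering transforms, \citet{getter}. These estimates involve the inverse of $Q$,
whereas the constant of \citet{did} contains no derivative of $Q^{-1}$. Closer to
our estimate are the one-dimensional results of \citet{bourdaud} and \citet{bms},
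which require no lower bound on $Q'$. Indeed, when $d=1$ our function is the
derivative of $U\circ Q$, where $U'=u$.

\paragraph{Contributions.}
We estimate the product in one piece, by comparing it with a polynomial along each
line segment. A single identity with three terms, \eqref{eq:three}, handles the
composition, the determinant and their product, for integer and fractional $m$
alike. This yields the theorem of \citet{did} in its general version, with a
simpler and smaller constant (Theorem~\ref{thm:main}).

The choice of the weight $q$ and the change of variable that concludes the proof
are due to \citet{did}. Measuring smoothness by local polynomial approximation is
classical: Lemma~\ref{lm:poly} is one half of a known characterization
(\citealp{dorronsoro}; \citealp[Theorem~3.5.1]{triebel}), and we include a proof.
We have not found Lemma~\ref{lm:pullback}, or our argument for it, in the
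literature.

\paragraph{Outline.}
Section~\ref{sec:did} recalls the dissimilarity and explains the idea.
Section~\ref{sec:robust} states the theorem and discusses its constant.
Appendix~\ref{app:background} lists the standard facts we use, and
Appendix~\ref{app:proof} contains the whole proof.

\section{The dissimilarity}\label{sec:did}

\subsection{Definition of the dissimilarity}

Signals are measurable maps from $X\subset\R^d$ to $Y\subseteq\R^p$. Let $k_X$ and
$k_Y$ be bounded measurable kernels on $X$ and $Y$, with reproducing kernel
Hilbert spaces $\hh$ and $\ff$. Let $\mu$ be a bounded integrable function on $X$,
called the mask.

\begin{definition}[\citealp{did}]
For $\lambda\ge0$ and two signals $f,g$, set
\begin{align*}
D_\lambda(f,g)&=\sup_{\|h\|_\hh\le1}\ \inf_{q\in\hh}\
   \Delta_{f,g}(h,q)+\lambda\|q\|_\hh^2,\\
\Delta_{f,g}(h,q)&=\sup_{\|v\|_\ff\le1}
   \Big|\int_X v(g(x))q(x)\dd x-\int_X v(f(x))\mu(x)h(x)\dd x\Big|^2 .
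\end{align*}
\end{definition}

\subsection{Informal derivation of the bound}

\paragraph{Transporting the weight.}
Let $g=f\circ Q$ and $u=\mu h$. The choice $q=(u\circ Q)\,|\det\nabla Q|$ makes
the two integrals equal, so only the norm of $q$ remains to be bounded.

\paragraph{Composing polynomials.}
Along a short segment, $\nabla Q$ is close to a polynomial $S$. Integrating $S$
gives a polynomial curve $R$ close to $Q$, and near that curve $u$ is close to a
polynomial $P$. Up to sign, $q$ is then close to the polynomial
$(P\circ R)\det S$. Its large degree does no harm, because the $H^m$ norm can be
measured by differences of any order above $m$.

\paragraph{Using the Jacobian twice.}
The error $u-P$ is evaluated at $Q(y)$, so integrating it requires another change
of variable. Since we never separate the two factors of $q$, this error is already
multiplied by the required Jacobian.

\section{Robustness to diffeomorphisms}\label{sec:robust}

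Let $X\subset\R^d$ be a bounded open set with Lipschitz boundary, and let $k_X$ be
a Sobolev kernel of real smoothness $m>d/2$, so that $\hh=H^m(X)$. Taking
$\hh=H^m(\R^d)$ gives the same $D_\lambda$, since the integrals only see
restrictions to $X$. We write $a\lesssim b$ when $a\le Cb$, where $C$ depends only
on $d,m,X$ and on the fixed choice among equivalent Sobolev norms.

For a diffeomorphism $Q$, define
\[
L=\sup_{x\in X}|\nabla Q(x)|,\qquad A=\|\nabla Q\|_{H^m(X)},\qquad
K_Q=L^{m+d/2}+L^{d-1}A .
\]
For a mask with support $\Omega$, the constants of \citet{did} are
$C_\mu=\|\mu\|_{H^m(\R^d)}$ and
\[
C_Q=d_{\Omega,Q}^{-m-d/2}\,A^d\,
\big(1+\|Q\|_{H^m(X)}+\operatorname{diam}(X)^m+L^m\big).
\]
Here $d_{\Omega,Q}$ is the minimum of $1$ and the Hausdorff distance between
$Q^{-1}(\Omega)$ and $Q^{-1}(X)\cap X$. Our proof uses only that
$d_{\Omega,Q}\le1$.

\begin{theorem}\label{thm:main}
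Let $\mu\in C^\infty(\R^d)$ have compact support $\Omega\subset X$. Let $Q$ be a
$C^1$ diffeomorphism of $\R^d$ with $A<\infty$ and $Q^{-1}(\Omega)\subset X$. If
$f,g$ are measurable and $g=f\circ Q$ on $Q^{-1}(\Omega)$, then for all
$\lambda\ge0$,
\[
D_\lambda(f,g)\ \lesssim\ \lambda\,C_\mu^2K_Q^2\ \lesssim\ \lambda\,C_\mu^2C_Q^2 .
\]
\end{theorem}

The case $g=f\circ Q$ is the main theorem of \citet{did}. They assume
$Q\in C^{m+1}$, while our condition $A<\infty$ only says that $C_Q$ is finite. A
factor depending on $d,m,X$ also occurs in their proof (it is $C'$ in Step~4 of
Theorem~B.3). It is omitted from their statement, and we show below that it has to
be there.

\begin{example}[Rotations and dilations]
Let $Q(x)=\alpha Ox$, with $\alpha>0$ and $O$ orthogonal. Then
$K_Q\lesssim\alpha^{m+d/2}+\alpha^d$. Unlike the bound in Example~3.3 of
\citet{did}, this stays bounded as $Q^{-1}(\Omega)$ approaches the boundary of $X$.
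\end{example}

\subsection{Discussion on the constant}

The two observations below are not used in the proof.

\paragraph{The two factors of $q$ must be kept together.}
For $d\ge2$, one cannot reach $C_Q$ by first bounding $u\circ Q$ in $H^m$. Take
$X=(-3,3)^d$ and $\Omega=[-2,2]^d$. Let $\phi$ be smooth and nondecreasing, with
$\phi=0$ on $[-1,1]$ and $\phi(s)=s$ for $|s|\ge2$. Put
$Q_\tau(x',x_d)=(x',\tau x_d+\phi(x_d))$. As $\tau\downarrow0$, the constant
$C_{Q_\tau}$ and each derivative of $Q_\tau$ on $X$ stay bounded, while
$u\circ Q_\tau\to u(x',0)$ uniformly on $(-1,1)^d$. Traces of $H^m$ functions fill
$H^{m-1/2}(\R^{d-1})$. So for some $u\in H^m(\R^d)$ supported in $\Omega$ this
limit is not in $H^m$, and $\|u\circ Q_\tau\|_{H^m(X)}\to\infty$. In particular,
the intermediate Theorem~B.1 of \citet{did} does not hold with its stated
constant. Theorem~\ref{thm:main} shows that their final dependence on $Q$ is
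nevertheless correct.

\paragraph{The factor depending on $X$ is necessary.}
Take $d=3$, $m=2$, $Y=\R^3$ and $\hh=\ff=H^2(\R^3)$, with all Sobolev norms given
by sums over derivatives, as in \citet{did}. Let $X$ and $\Omega$ be the centered
balls of radii $r<1$ and $r/2$, and let $f$ and $Q$ be the identity. Then
$d_{\Omega,Q}=r/2$ and $A=O(r^{3/2})$, so $C_Q=O(r)$. Fix $h$ of norm one, equal
to a constant $c>0$ on the unit ball. Suppose that $D_\lambda(f,f)\le\lambda M^2$
for all $\lambda>0$. As $\lambda\to0$, the inner minimizers have a weak limit
point $q$ with $\|q\|_\hh\le M$ and $\Delta_{f,f}(h,q)=0$. Hence $q=c\mu$ on $X$,
and $M\ge cC_\mu$. This excludes $M=C_\mu C_Q$ when $r$ is small.

\appendix
\section*{Appendix}

\section{Background}\label{app:background}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $B(x,t)$ for
closed balls, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Norms are taken on $\R^d$
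unless a domain is shown, and $\|w\|_{H^m}=\|\langle\xi\rangle^m\hat w\|_2$. The
norm of $H^m(X)$ is the least $H^m$ norm of an extension to $\R^d$. For integer
$m$, it is equivalent to the usual sum over derivatives \citep{adams}.

Fix the integers $n=\lfloor m\rfloor+1$ and $N=n(n+d)$, both larger than $m$. Let
$X_z$ be the set of $x$ such that the segment $[x,x+z]$ lies in $X$, and put
\[
\delta_zw(x)=\sum_{j=0}^N(-1)^j\binom Nj\,w\Big(x+\frac jNz\Big),\qquad
\omega(w,t)=\sup_{|z|\le t}\|\delta_zw\|_{L^2(X_z)} .
\]
The difference $\delta_zw(x)$ vanishes if $w$ is a polynomial of degree less than
$N$ on the segment.

\begin{theorem}[Standard facts]\label{thm:facts}
Let $m>d/2$, and let $X$ be bounded and open with Lipschitz boundary.
\begin{enumerate}
\item[(a)] Functions $a,b\in H^m(\R^d)$ are continuous, with
$\|a\|_\infty\lesssim\|a\|_{H^m}$ and
$\|ab\|_{H^m}\lesssim\|a\|_{H^m}\|b\|_{H^m}$.
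\item[(b)] A function $w\in L^2(X)$ belongs to $H^m(X)$ whenever the integral
below is finite, and
\[
\|w\|_{H^m(X)}^2\lesssim\|w\|_{L^2(X)}^2
+\int_0^\infty\omega(w,t)^2\,\frac{\mathrm dt}{t^{2m+1}} .
\]
\end{enumerate}
\end{theorem}

For (a), see \citet{adams}. Part (b) is the classical description of
$H^m(X)=B^m_{2,2}(X)$ by differences (\citealp{johnen}; see also
\citealp{devore}). It serves only to avoid a loss at the boundary:
Remark~\ref{rem:plancherel} shows that Plancherel's identity suffices otherwise.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Preliminary results on polynomial approximation}

For a continuous function $w$ on $\R^d$, with scalar or matrix values, let
\[
E_tw(x)=\min_{\deg P<n}\ \max_{y\in B(x,t)}|w(y)-P(y)| .
\]
This error is continuous in $x$, and it can only grow when the ball is enlarged.

\begin{lemma}[Local approximation]\label{lm:poly}
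For $w\in H^m(\R^d)$, we have
$\int_0^\infty\|E_tw\|_2^2\,t^{-2m-1}\dd t\lesssim\|w\|_{H^m}^2$.
\end{lemma}

\begin{proof}
Working entry by entry, we may take $w$ scalar. Fix $\sigma$ with $d/2<\sigma<m$.
For $a\in H^\sigma(\R^d)$, let $a^*(x)=\max_{B(x,1)}|a|$. Write $a=k*b$, where
$\hat k$ is a fixed multiple of $\langle\xi\rangle^{-\sigma}$ and
$\|b\|_2=\|a\|_{H^\sigma}$. Since $\hat k$ and all its derivatives are in $L^2$,
so is $\langle\cdot\rangle^dk$. By Cauchy--Schwarz,
\[
a^*(x)^2\lesssim\max_{y\in B(x,1)}\int\frac{|b(z)|^2}{\langle y-z\rangle^{2d}}\dd z
\lesssim\int\frac{|b(z)|^2}{\langle x-z\rangle^{2d}}\dd z,
\qquad\text{hence}\qquad \|a^*\|_2\lesssim\|a\|_{H^\sigma}.
\]
Split $w=w_0+w_1$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Taking for $P$
the Taylor polynomial of $w_0$ at $x$ gives
$E_1w\lesssim\sum_{|\alpha|=n}(\partial^\alpha w_0)^*+w_1^*$. Therefore
\[
\|E_tw\|_2^2\lesssim
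\int\min\big(|t\xi|^{2n},|t\xi|^{2\sigma}\big)\,|\hat w(\xi)|^2\dd\xi
\]
for $t=1$, and for every $t>0$ by applying this case to $w(t\,\cdot)$. Since
$\sigma<m<n$, the integral of the minimum against $t^{-2m-1}\dd t$ is a finite
constant times $|\xi|^{2m}$.
\end{proof}

\begin{lemma}[Norm of the transported weight]\label{lm:pullback}
Let $Q$ be a $C^1$ diffeomorphism of $\R^d$ with $A<\infty$. For
$u\in H^m(\R^d)$, the function $q=(u\circ Q)\,|\det\nabla Q|$ belongs to $H^m(X)$,
and $\|q\|_{H^m(X)}\lesssim K_Q\|u\|_{H^m}$.
\end{lemma}

\begin{proof}
The Jacobian $J=\det\nabla Q$ has constant sign, so we may replace $q$ by
$(u\circ Q)J$. On $X$ we have $|J|\le|\nabla Q|^d\le L^d$. Let $G$ be a
matrix-valued extension of $\nabla Q|_X$ with $\|G\|_{H^m}=A$. Fix $t>0$,
$|z|\le t$ and $x\in X_z$, and write $y_s=x+sz$ for $s\in[0,1]$.

\medskip\noindent\textbf{Step 1. Construction of the polynomials.}
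Let $\varepsilon=\min(L,E_tG(x))$. There is a matrix polynomial $S(s)$ of degree
less than $n$ with $|\nabla Q(y_s)-S(s)|\le\varepsilon$ on $[0,1]$. Indeed, take
$S=0$ if $\varepsilon=L$, and otherwise restrict to the segment the best
approximation of $G$ on $B(x,t)$. Put $R(s)=Q(x)+\int_0^sS(r)z\dd r$. Since
$|S|\le2L$,
\begin{equation}\label{eq:RS}
|Q(y_s)-R(s)|\le t\varepsilon,\qquad
|J(y_s)-\det S(s)|\lesssim L^{d-1}\varepsilon .
\end{equation}
As $|Q(y_s)-Q(x)|\le Lt$, the ball $B=B(Q(x),2Lt)$ contains $Q(y_s)$ and $R(s)$,
and is contained in $B(Q(y_s),3Lt)$.

Let $P$ be a best uniform approximation of $u$ on $B$ of degree less than $n$. It
does at least as well as the zero polynomial. Using also the equivalence of norms
on these polynomials, after rescaling $B$ to the unit ball, we have on $B$
\begin{equation}\label{eq:P}
|u-P|\le E_{3Lt}u(Q(y_s)),\qquad |P|\le2\|u\|_\infty,\qquad
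|\nabla P|\lesssim\frac{\|u\|_\infty}{Lt}.
\end{equation}

\medskip\noindent\textbf{Step 2. Comparison with $q$.}
With $q,Q,J$ evaluated at $y_s$ and $R,S$ at $s$,
\begin{equation}\label{eq:three}
q-P(R)\det S=\big(u(Q)-P(Q)\big)J+\big(P(Q)-P(R)\big)J+P(R)\big(J-\det S\big).
\end{equation}
By \eqref{eq:P}, the first term is at most $e_t(y_s)$ in absolute value, where
$e_t=|J|\cdot(E_{3Lt}u)\circ Q$. By \eqref{eq:RS} and \eqref{eq:P}, the other two
are $\lesssim L^{d-1}\|u\|_\infty\,\varepsilon$ in absolute value. The polynomial
$P(R(s))\det S(s)$ has degree at most $(n-1)(n+d)<N$, so its $N$-th difference is
zero. Hence
\[
|\delta_zq(x)|\lesssim\sum_{j=0}^Ne_t\Big(x+\frac jNz\Big)
+L^{d-1}\|u\|_\infty\,E_tG(x).
\]

\medskip\noindent\textbf{Step 3. Integration.}
Since $J^2\le L^d|J|$ on $X$, a change of variable gives
$\|e_t\|_{L^2(X)}^2\le L^d\|E_{3Lt}u\|_2^2$. Thus
\[
\omega(q,t)^2\lesssim L^d\|E_{3Lt}u\|_2^2+L^{2d-2}\|u\|_\infty^2\|E_tG\|_2^2 .
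\]
Integrate, rescale $t$ by $3L$ in the first term, and apply Lemma~\ref{lm:poly} to
$u$ and to $G$. As also $|q|\le L^{d-1}\|u\|_\infty|G|$ on $X$, we get
\begin{equation}\label{eq:final}
\|q\|_{L^2(X)}^2+\int_0^\infty\omega(q,t)^2\,\frac{\mathrm dt}{t^{2m+1}}
\lesssim L^{2m+d}\|u\|_{H^m}^2+L^{2d-2}A^2\|u\|_\infty^2 .
\end{equation}
Theorem~\ref{thm:facts} concludes the proof.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|h\|_\hh\le1$, and extend $h$ to $\R^d$ with $\|h\|_{H^m}\lesssim1$. The
function $u=\mu h$ vanishes outside $\Omega$, and $\|u\|_{H^m}\lesssim C_\mu$ by
Theorem~\ref{thm:facts}(a). The function $q$ of Lemma~\ref{lm:pullback} then
satisfies $\|q\|_\hh\lesssim C_\mu K_Q$. It vanishes outside
$Q^{-1}(\Omega)\subset X$, and $g=f\circ Q$ on $Q^{-1}(\Omega)$. Every $v\in\ff$
is bounded and measurable, so
\[
\int_X(v\circ g)\,q
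=\int_{Q^{-1}(\Omega)}(v\circ f\circ Q)\,(u\circ Q)\,|\det\nabla Q|
=\int_X(v\circ f)\,\mu h .
\]
Thus $\Delta_{f,g}(h,q)=0$, which gives
$D_\lambda(f,g)\lesssim\lambda C_\mu^2K_Q^2$.

Finally, $L\lesssim A$ by Theorem~\ref{thm:facts}(a), and
$L^{m+d/2}\le L^d(1+L^m)$ because $d\le m+d/2\le m+d$. Therefore
$K_Q\lesssim A^d(1+L^m)\le C_Q$.
\end{proof}

\begin{remark}[Doing without Theorem~\ref{thm:facts}(b)]\label{rem:plancherel}
Let $\eta=\min\big(1,\operatorname{dist}(Q^{-1}(\Omega),\R^d\setminus X)\big)$,
and extend $q$ by zero. A segment of length less than $\eta$ that meets
$Q^{-1}(\Omega)$ lies in $X$, so $\|\delta_zq\|_2\le\omega(q,|z|)$ for $|z|<\eta$.
By Plancherel's identity,
\[
\int_{|z|<\eta}\frac{\|\delta_zq\|_2^2}{|z|^{2m+d}}\dd z
=\int|\hat q(\xi)|^2\int_{|z|<\eta}
  \frac{|1-e^{i\xi\cdot z/N}|^{2N}}{|z|^{2m+d}}\dd z\dd\xi
\gtrsim\int_{|\xi|>1/\eta}|\xi|^{2m}|\hat q(\xi)|^2\dd\xi,
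\]
where the last step keeps only $|z|<1/|\xi|$ and rescales. The remaining
frequencies contribute $\lesssim\eta^{-2m}\|q\|_2^2$ to $\|q\|_{H^m}^2$. So
\eqref{eq:final} directly gives the theorem with $\eta^{-m}K_Q$ in place of $K_Q$.
The proof in \citet{did} uses $d_{\Omega,Q}$ as the width of the margin around
$Q^{-1}(\Omega)$ inside $Q^{-1}(X)\cap X$. With that reading
$d_{\Omega,Q}\le\eta$, and already $\eta^{-m}K_Q\lesssim C_Q$.
\end{remark}

\end{document}
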